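\documentclass[aps,amssymb,amsmath,amsfonts,pra]{revtex4}

\usepackage{amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\ve}{\varepsilon}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Strong entropic uncertainty relations for tensor powers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the measurement in which $n$ particles of dimension $d$, prepared in an
arbitrary entangled state, are measured one by one in the same basis. We prove
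that if this basis is drawn from the Haar measure on the unitary group,
independently of the state, then the average Shannon entropy of the outcomes is
at least $n(\ln d-10.5)$, for all $n$ and $d$. The bound is optimal up to the
value of the constant. As $d\to\infty$ it doubles the rate $\frac12\ln d$ given
by the Maassen--Uffink relation, a rate which real or symplectic bases cannot
exceed.

We also treat finitely many bases. For every $\ve\in(0,\frac12)$ we give an
explicit list of at most $\exp(C\ve^{-10})$ unitary matrices, of a size depending
only on $\ve$, whose tensor powers of every order have average entropy at least
$(1-\ve)\ln N$ in every state, where $N$ is the total dimension. Thus a key of
constant length and one layer of gates of constant size lock all but a fraction
$\ve$ of an arbitrarily long uniform message, in the sense of accessible
information.

The main tool is a transportation estimate for states invariant under all
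$U^{\otimes n}$. If the same balanced two-outcome projective measurement is made
on every particle of such a state, the outcomes can be turned into independent
ones by changing on average at most $5nd^{-1/4}$ of them.
\end{abstract}

\maketitle

\section{Introduction}

An entropic uncertainty relation bounds from below the average entropy of the
outcomes of several measurements, uniformly in the measured state. For two
mutually unbiased bases in dimension $N$ the relation of Maassen and Uffink
\cite{MU88}, which sharpens that of Deutsch \cite{De83}, gives the average
entropy $\frac12\ln N$, and no pair of bases does better. More bases are needed
to approach the maximal value $\ln N$. Such strong relations are responsible for
the locking of classical information in quantum states \cite{DHLST04}, and
mutual unbiasedness does not guarantee them \cite{BW07,Am10}. The subject is
surveyed in \cite{WW10,CBTW17}.

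Strong relations have mostly been obtained by choosing the bases at random
\cite{HLSW04,FHS13}. Adamczak, Lata{\l}a, Pucha{\l}a and \.Zyczkowski
\cite{ALPZ16} proved that $L$ independent Haar distributed bases have, with high
probability, average entropy at least $\frac{L-1}{L}\ln N-C$ in every state. This
answered a question of Wehner and Winter \cite{WW10}, and the sharp additive term
for fixed $L$ has recently been found \cite{ABBG26}. For a system of many
particles, however, a generic element of $U(N)$ can be neither described nor
implemented efficiently, and deterministic constructions are singled out in
\cite{ALPZ16} as an open problem. Fawzi, Hayden and Sen \cite{FHS13}, building on
work of Indyk \cite{In07}, constructed explicit bases with average entropy
$(1-\ve)\ln N$. Their circuits entangle the whole system, and the number of bases
grows with $N$.

The simplest measurements on $n$ particles of dimension $d$ address the particles
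separately. If a basis is drawn independently for each particle, the
one-particle bounds add up \cite{DFRSS07}, but the number of measurements is
exponential in $n$. It stays constant if one basis is drawn and used for all the
particles, and one is led to ask how much uncertainty survives. For two bases the
optimal bound is additive \cite{Sch18}. For more bases it is not. As Ballester
and Wehner observed \cite{BW07}, a maximally entangled pair can give perfectly
correlated outcomes in many bases at once, which brings the entropy per particle
down to $\frac12\ln d$. To our knowledge, no rate above $\frac12\ln d$ valid for
all $n$ has been established for any distribution of the common basis.

We show that for complex bases almost all of the uncertainty survives. If the
common basis is Haar distributed, the entropy per particle is at least
$\ln d-10.5$ for every $n$ and every state chosen independently of the basis
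(Theorem~\ref{th:haar}). This has the same form as the bound for one particle,
and it improves on the Maassen--Uffink rate as soon as $\ln d>21$. The Haar
measure may be replaced by an explicit finite list of bases which does not depend
on $n$ (Theorems~\ref{th:grid} and~\ref{th:qubits}). In particular the average
entropy $(1-\ve)\ln N$ is attained by explicit \emph{product} bases whose number
and local dimension depend only on $\ve$. This number is $\exp(O(\ve^{-10}))$,
whereas about $1/\ve$ generic bases suffice, so we do not obtain a deterministic
construction with the optimal parameters of \cite{ALPZ16}.

The combination of concentration of measure with a net of states, used in
\cite{HLSW04,FHS13,ALPZ16}, is not available here, because the randomness is fixed
while the dimension of the state space grows exponentially. We use symmetry
instead. Averaging over the basis produces a state which commutes with the
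generators of $U(d)$. This gives an integration by parts formula for the outcomes
of a two-valued measurement, with an error term made of exchange operators. We
bound the norm of the error term and conclude, as in Stein's method, that the
outcomes are close to independent in a transportation distance. A complete
measurement is then decomposed into two-valued ones.

Section~\ref{sec:prelim} fixes the notation and describes the obstructions caused
by entanglement. The transportation estimate is stated in
Section~\ref{sec:invariant}. It is applied to the Haar measure in
Section~\ref{sec:haar} and to finite lists of bases in Section~\ref{sec:finite}.
Section~\ref{sec:concluding} collects open questions, and the Appendices contain
the remaining proofs.

\section{Entropic uncertainty relations and tensor powers}\label{sec:prelim}

Let $d\ge2$, $n\ge1$ and $N=d^n$. Given a density matrix $\rho$ on
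$(\C^d)^{\otimes n}$ and $U\in U(d)$, apply $U$ to every particle and measure in
the standard basis. A string $\mathbf a\in\{1,\ldots,d\}^n$ is obtained with
probability
$p_{\mathbf a}=\bra{\mathbf a}U^{\otimes n}\rho\,(U^\dag)^{\otimes n}\ket{\mathbf a}$,
and we put
\begin{equation}
H_\rho(U)=-\sum_{\mathbf a}p_{\mathbf a}\ln p_{\mathbf a}.
\end{equation}
For a probability measure $\nu$ on $U(d)$ the optimal uncertainty bound and its
rate are
\begin{equation}
B_n(\nu)=\min_\rho\int H_\rho(U)\,d\nu(U),\qquad
R(\nu)=\inf_{n\ge1}\frac{B_n(\nu)}{n}.
\end{equation}
Product states show that $B_n(\nu)$ is subadditive in $n$, so the infimum is also
the limit. A list of $L$ bases corresponds to the uniform measure on $L$
matrices. The Haar measure on $U(d)$ is denoted by $\lambda_d$, and integration
with respect to it by $dU$.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of
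a matrix. The binary entropy is $h(t)=-t\ln t-(1-t)\ln(1-t)\le t\ln(e/t)$. The
function $h_*(t)=h(\min\{t,\frac12\})$ is concave and nondecreasing on
$[0,\infty)$.

In this notation the relation of Maassen and Uffink \cite{MU88} states that for
$U,F\in U(d)$,
\begin{equation}\label{eq:MU}
H_\rho(U)+H_\rho(FU)\ge -2n\ln\max_{a,b}|F_{ab}|.
\end{equation}
The results of \cite{HLSW04,ALPZ16,ABBG26} concern $B_1$. For the Haar measure
itself, $B_1$ is the mean entropy of a random pure state \cite{Jo90},
\begin{equation}\label{eq:one-copy}
B_1(\lambda_d)=\sum_{k=2}^d\frac1k=\ln d-(1-\gamma)+o(1),
\end{equation}
where $\gamma$ is the Euler constant. Schwonnek \cite{Sch18} proved that
$R(\nu)=B_1(\nu)$ if $\nu$ is supported on two points, and noted that this fails
for the three Pauli measurements.

The next proposition collects elementary bounds on the rate. Parts (ii) and (iii)
use the argument of \cite{BW07}. The proof is given in
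Appendix~\ref{app:obstructions}.

\begin{proposition}\label{prop:obstructions}
Let $\nu$ be a probability measure on $U(d)$.
\begin{enumerate}
\item[(i)] $R(\nu)\le\frac1d\ln d!$.
\item[(ii)] If $d=2$, or if $\nu$ is concentrated on the real orthogonal group
$O(d)$ or (for even $d$) on the unitary symplectic group $USp(d)$, then
$R(\nu)\le\frac12\ln d$.
\item[(iii)] If $U$ has distribution $\nu$ and $\tilde\nu$ is the distribution of
$U\otimes\overline U\in U(d^2)$, then $B_1(\tilde\nu)\le\ln d$.
\item[(iv)] $R(\lambda_d)\ge\frac12\ln d$, and the Haar measures on $O(d)$ and
$USp(d)$ have rate at least $\frac12\ln(d/2)$.
\end{enumerate}
\end{proposition}

Part (iii) explains why the value $\frac12\ln d$ is hard to pass. The usual way
to control all tensor powers is to find a lower bound which is additive under
tensor products, as is the right hand side of \eqref{eq:MU}. If such a bound
takes the same value on a list of bases and on its complex conjugate, then by
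(iii) it is at most $\frac12\ln d$. A proof of a better rate has to distinguish
$U\otimes U$ from $U\otimes\overline U$.

\section{Two-valued measurements on invariant states}\label{sec:invariant}

A state $\rho$ on $(\C^d)^{\otimes n}$ will be called \emph{invariant} if it
commutes with $U^{\otimes n}$ for all $U\in U(d)$. These are the multipartite
Werner states, and they include all singlet states of $SU(d)$. The results of
this section do not mention entropy and may be useful in other problems involving
such states.

Split $\{1,\ldots,d\}$ into the set $I_+$ of the first $d_+=\lceil d/2\rceil$
indices and the set $I_-$ of the remaining $d_-=\lfloor d/2\rfloor$ ones. Let
$P_\pm$ be the corresponding coordinate projections, and put
\begin{equation}
Z=P_+-P_-,\qquad \mu=\frac{d_+-d_-}{d}.
\end{equation}
We write $A^{(j)}$ for an operator $A$ acting on particle $j$. Measuring
$\mathbf Z=(Z^{(1)},\ldots,Z^{(n)})$ produces a random vector
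$X=(X_1,\ldots,X_n)\in\{-1,1\}^n$.

\begin{theorem}\label{th:transport}
Let $d\ge2$, $n\ge1$, and let $X$ be the outcome of measuring $\mathbf Z$ in an
invariant state. Then $X$ can be coupled with a vector $X'$ of independent signs,
$\p(X'_j=\pm1)=d_\pm/d$, in such a way that
\begin{equation}\label{eq:transport}
\E\,\big|\{j\colon X_j\ne X'_j\}\big|\le 5\,n\,d^{-1/4}.
\end{equation}
\end{theorem}

The essential feature is that $n$ is unrestricted. When $n$ is at most a small
power of $d$, invariant states are nearly indistinguishable by local measurements
even in total variation \cite{Ha24}. For large $n$ this is false, since in a
singlet state $\sum_jX_j$ is constant. The exponent $1/4$ cannot be raised above
$1/2$: in the state $\int(\ket v\bra v)^{\otimes n}dv$ with $n\gg d$, the mean
$\frac1n\sum_jX_j$ fluctuates on the scale $d^{-1/2}$.

The theorem rests on two lemmas. Let $E_{ab}=\ket a\bra b$ and, for $j\ne l$,
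\begin{equation}
T_{jl}=\sum_{a\in I_+}\sum_{b\in I_-}E_{ba}^{(j)}E_{ab}^{(l)}.
\end{equation}
This operator exchanges particles $j$ and $l$ if their signs are $+$ and $-$
respectively, and vanishes otherwise. For a function $g$ on $\{-1,1\}^n$ let
$D_lg$ be half the difference between its values at $x_l=1$ and at $x_l=-1$.

\begin{lemma}\label{lem:identity}
Let $X$ be the outcome of measuring $\mathbf Z$ in an invariant state $\rho$. If
$g\colon\{-1,1\}^n\to\R$ does not depend on $x_j$, then
\begin{equation}\label{eq:identity}
\E\,(X_j-\mu)\,g(X)=\frac4d\sum_{l\ne j}\tr\big[\rho\,T_{jl}\,(D_lg)(\mathbf Z)\big].
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:exchange}
For every real $r\times r$ matrix $M$ with zero diagonal, the following inequality
holds on $(\C^d)^{\otimes r}$:
\begin{equation}\label{eq:exchange}
\Big\|\sum_{j\ne l}M_{jl}T_{jl}\Big\|\le r\sqrt d\,\|M\|.
\end{equation}
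\end{lemma}

The left hand side of \eqref{eq:identity} vanishes for independent signs of mean
$\mu$, so the right hand side measures the dependence. Deriving an approximation
from such an identity is the scheme of Stein's method \cite{St72}, and
infinitesimal symmetries were used for this purpose in \cite{CM08}.

The two obvious bounds on the norm in \eqref{eq:exchange} are both too weak. The
triangle inequality gives $r^{3/2}\|M\|$, which is not linear in the number of
particles. The Cauchy--Schwarz inequality gives a bound of order $rd\|M\|$, which
cancels the factor $1/d$ in \eqref{eq:identity}. We gain a factor $\sqrt d$ by a
reordering of operators which amounts to a partial transposition, a device applied
to tensor powers in a different way by Montanaro \cite{Mo13}. This is the step at
which complex bases matter. For the orthogonal group the identity would also
contain the operators $\sum_{a,b}E_{ab}^{(j)}E_{ab}^{(l)}$, each of which already
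has norm of order $d$.

The theorem and both lemmas are proved in Appendix~\ref{app:invariant}.

\section{Uncertainty relation for a common random basis}\label{sec:haar}

We can now state the first main result.

\begin{theorem}\label{th:haar}
For all $d\ge2$ and $n\ge1$ and every state $\rho$ on $(\C^d)^{\otimes n}$,
\begin{equation}\label{eq:haar}
\int H_\rho(U)\,dU\ge n\,(\ln d-10.5).
\end{equation}
In particular, $H_\rho(U)\ge n(\ln d-10.5)$ for every invariant state $\rho$ and
every $U\in U(d)$.
\end{theorem}

Let $H^Z_\rho(U)$ be the entropy of the outcome of measuring $\mathbf Z$ in the
state $U^{\otimes n}\rho\,(U^\dag)^{\otimes n}$, and define
\begin{equation}
\beta(d)=h_*\big(5d^{-1/4}\big).
\end{equation}
We will use the following entropic form of Theorem~\ref{th:transport}, derived in
Appendix~\ref{app:binary}.

\begin{proposition}\label{prop:binary}
For all $d\ge2$ and $n\ge1$ and every state $\rho$ on $(\C^d)^{\otimes n}$,
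\begin{equation}\label{eq:binary}
\int H^Z_\rho(U)\,dU\ge n\big(h(d_+/d)-\beta(d)\big).
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:haar}]
Put $\Delta(d)=\ln d-R(\lambda_d)$. We have to show that $\Delta(d)\le10.5$.

Let $d\ge4$. Take independent Haar distributed matrices $U_0\in U(d)$ and
$V_\pm\in U(d_\pm)$. Then $U=(V_+\oplus V_-)U_0$ is Haar distributed. The outcome
string of the complete measurement carries the same information as the triple
$(X,A_+,A_-)$, where $X$ is its vector of signs and $A_\pm$ is its restriction to
the particles with $X_j=\pm1$. Denote the numbers of these particles by $n_\pm$.
After averaging over $U_0$ each particle is maximally mixed, so
$\E n_\pm=nd_\pm/d$.

The matrix $V_+\oplus V_-$ commutes with $Z$. The experiment can therefore be
carried out in three steps. First we apply $U_0^{\otimes n}$ and measure
$\mathbf Z$. Next we apply $V_+$ to the particles with sign $+$ and measure them.
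Finally we apply $V_-$ to the other particles and measure them. By the chain rule,
\begin{equation}\label{eq:chain}
\int H_\rho(U)\,dU=H(X|U_0)+H(A_+|X,U_0,V_+)+H(A_-|A_+,X,U_0,V_+,V_-).
\end{equation}

The first term is estimated by Proposition~\ref{prop:binary}. Given $U_0$ and
$X$, the particles with sign $+$ are in some state on $(\C^{d_+})^{\otimes n_+}$,
and $V_+$ is still Haar distributed. Hence the second term is at least
$\E n_+\,R(\lambda_{d_+})$. Similarly, $V_-$ is independent of $(U_0,V_+,X,A_+)$,
so the third term is at least $\E n_-\,R(\lambda_{d_-})$. Since
\begin{equation}
h(d_+/d)+\frac{d_+}{d}\ln d_++\frac{d_-}{d}\ln d_-=\ln d,
\end{equation}
and $n$ and $\rho$ were arbitrary, we obtain
\begin{equation}\label{eq:recursion}
\Delta(d)\le\beta(d)+\frac{d_+}{d}\Delta(d_+)+\frac{d_-}{d}\Delta(d_-).
\end{equation}

Let $\Delta_k=\max\{\Delta(d)\colon 2\le d\le2^k\}$. If $k\ge2$ and
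$2^k<d\le2^{k+1}$, then $2\le d_\pm\le2^k$ and $\beta(d)\le\beta(2^k)$. Thus
\eqref{eq:recursion} gives $\Delta_{k+1}\le\Delta_k+\beta(2^k)$. By
Proposition~\ref{prop:obstructions}(iv), $\Delta_{22}\le11\ln2<7.63$. With
$t=5\cdot2^{-11/2}$ and $q=2^{-1/4}$ we also have
\begin{equation}
\sum_{k\ge22}\beta(2^k)\le\sum_{i\ge0}tq^i\ln\frac{e}{tq^i}
=t\left(\frac{\ln(e/t)}{1-q}+\frac{q\ln(1/q)}{(1-q)^2}\right)<2.87.
\end{equation}
Therefore $\Delta(d)\le10.5$ for all $d$. For an invariant state $H_\rho(U)$ does
not depend on $U$, which gives the last assertion.
\end{proof}

Together with Proposition~\ref{prop:obstructions} and Stirling's formula, the
theorem determines the rate for each of the three classical compact groups up to
an additive constant.

\begin{corollary}\label{cor:sandwich}
For the Haar measure on the unitary group,
\begin{equation}\label{eq:sandwich}
\ln d-10.5\le R(\lambda_d)\le\frac1d\ln d!=\ln d-1+O\Big(\frac{\ln d}{d}\Big).
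\end{equation}
For the Haar measures on $O(d)$ and $USp(d)$ the rate lies between
$\frac12\ln(d/2)$ and $\frac12\ln d$.
\end{corollary}

Comparison with \eqref{eq:one-copy} shows that entanglement does lower the entropy
in a common complex basis, but only by a bounded amount per particle, however many
particles take part. Suppose, for instance, that a sender encodes a message in
states of $n$ particles, and the receiver measures them separately in a common
Haar distributed basis unknown to the sender. By \eqref{eq:haar} the receiver
gains at most $10.5\,n$ nats of mutual information, whatever the code and the
dimension $d$.

\section{Finitely many measurements}\label{sec:finite}

The matrices $U^{\otimes n}$ and $V^{\otimes n}$ may be far apart when $U$ and
$V$ are close. Nevertheless the entropy per particle is continuous uniformly in
$n$, and this lets us discretize the Haar measure once for all $n$.

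\begin{lemma}\label{lem:continuity}
Let $U,V\in U(d)$ and $\delta=\|U-V\|$. For every $n$ and every state $\rho$ on
$(\C^d)^{\otimes n}$,
\begin{equation}
|H_\rho(U)-H_\rho(V)|\le n\big(h_*(\delta)+\delta\ln d\big),\qquad
|H^Z_\rho(U)-H^Z_\rho(V)|\le n\,h_*(\delta).
\end{equation}
\end{lemma}

We take a grid in a version of the Hurwitz parametrization of the unitary group
\cite{Hu97,ZK94}. For $m=1,\ldots,d$ and parameters
$\xi_{m,1},\ldots,\xi_{m,m},\zeta_{m,1},\ldots,\zeta_{m,m-1}\in[0,1]$ let
\begin{equation}
Q_m=\mathrm{diag}\big(e^{2\pi i\xi_{m,1}},\ldots,e^{2\pi i\xi_{m,m}}\big)\,
G_{m,m-1}\cdots G_{m,1}\in U(m),
\end{equation}
where $G_{m,a}$ is the rotation in the plane of the coordinates $a$ and $a+1$ by
the angle $\theta_{m,a}\in[0,\pi/2]$ with
$\sin^2\theta_{m,a}=\zeta_{m,a}^{1/(m-a)}$. The matrix
\begin{equation}\label{eq:hurwitz}
U=Q_d\,(\mathrm{Id}_1\oplus Q_{d-1})\cdots(\mathrm{Id}_{d-1}\oplus Q_1)
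\end{equation}
depends on $d^2$ parameters. Let $\G_d$ be the list of the $d^{3d^2}$ matrices
\eqref{eq:hurwitz}, counted with repetitions, in which every parameter runs
through $\{1/d^3,2/d^3,\ldots,1\}$.

\begin{lemma}\label{lem:grid}
A Haar distributed $U\in U(d)$ can be coupled with a uniformly chosen element
$U'$ of $\G_d$ so that $\E\|U-U'\|\le2\pi/d$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:grid}. They give a deterministic
version of Theorem~\ref{th:haar}.

\begin{theorem}\label{th:grid}
For all $d\ge2$ and $n\ge1$ and every state $\rho$ on $(\C^d)^{\otimes n}$,
\begin{equation}
\frac{1}{|\G_d|}\sum_{U\in\G_d}H_\rho(U)\ge n\,(\ln d-11).
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $d>e^{11}$. Put $\delta=2\pi/d$. By the two lemmas and
Jensen's inequality, the average over $\G_d$ differs from the Haar average by at
most $n(h_*(\delta)+\delta\ln d)\le 4\pi n(\ln d)/d<n/2$. It remains to apply
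Theorem~\ref{th:haar}.
\end{proof}

The conjugate list satisfies the same bound. By
Proposition~\ref{prop:obstructions}(iii), the list of the matrices
$U\otimes\overline U$, $U\in\G_d$, has rate at most $\ln d$. So the rate itself
fails to be additive, by a factor which tends to two as $d\to\infty$.

To reach a fraction $1-\ve$ of the maximal entropy, Theorem~\ref{th:grid} needs a
number of bases doubly exponential in $1/\ve$. One exponential can be removed by
extracting the entropy one qubit at a time. Processing a system in successive
portions is also a feature of the constructions in \cite{In07,FHS13}.

Given $\ve\in(0,\frac12)$, let $w$ be the least positive integer with
$\beta(2^w)\le\frac\ve3\ln2$, and put $k=\lceil3w/\ve\rceil$ and $r=k-w+1$. Regard
a particle as a register of $k$ qubits. Let $U_1,\ldots,U_L\in U(2^k)$ be the list
of all products
\begin{equation}\label{eq:staircase}
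V_rV_{r-1}\cdots V_1,\qquad V_t\in\G_{2^w}\ \text{acting on the qubits }
t,\ldots,t+w-1.
\end{equation}
Our second main result concerns the tensor powers of these matrices.

\begin{theorem}\label{th:qubits}
There is a universal constant $C$ such that for every $\ve\in(0,\frac12)$ the list
\eqref{eq:staircase} has $k\le C\ve^{-1}\ln(1/\ve)$ and $L\le\exp(C\ve^{-10})$.
For every $n\ge1$ and every state $\rho$ of $n$ registers,
\begin{equation}\label{eq:qubits}
\frac1L\sum_{i=1}^LH_\rho(U_i)\ge(1-\ve)\ln N,\qquad N=2^{kn}.
\end{equation}
\end{theorem}

\begin{proof}
Put $D=2^w$. On $\C^D$ the observable $Z$ measures the first of the $w$ qubits.
Since $2\pi/D\le5D^{-1/4}$, Proposition~\ref{prop:binary},
Lemmas~\ref{lem:continuity} and~\ref{lem:grid} and Jensen's inequality show that
every state $\sigma$ on $(\C^D)^{\otimes n}$ satisfies
\begin{equation}\label{eq:one-step}
\frac1{|\G_D|}\sum_{V\in\G_D}H^Z_\sigma(V)\ge n\big(\ln2-2\beta(D)\big)
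\ge n\Big(1-\frac{2\ve}3\Big)\ln2.
\end{equation}

Choose $V_1,\ldots,V_r$ independently and uniformly, and let $S_t$ be the string
of outcomes of the $t$-th qubits of the $n$ registers. The gates
$V_{t+1},\ldots,V_r$ do not act on these qubits, so $S_t$ may be measured right
after $V_t^{\otimes n}$ is applied. Condition on $V_1,\ldots,V_{t-1}$ and
$S_1,\ldots,S_{t-1}$. The qubits $t,\ldots,t+w-1$ of all the registers are then in
some state $\sigma$, and $V_t$ is still uniform. By the chain rule and
\eqref{eq:one-step},
\begin{equation}
\frac1L\sum_{i=1}^LH_\rho(U_i)\ge\sum_{t=1}^rH(S_t|S_1,\ldots,S_{t-1},V_1,\ldots,V_t)
\ge rn\Big(1-\frac{2\ve}3\Big)\ln2.
\end{equation}
As $r\ge(1-\ve/3)k$, this proves \eqref{eq:qubits}.

The inequality $h(t)\le t\ln(e/t)$ gives $D=O(\ve^{-4}\ln^4(1/\ve))$. Hence
$k=O(\ve^{-1}\ln(1/\ve))$ and
$\ln L=3rD^2\ln D=O(\ve^{-9}\ln^{10}(1/\ve))=O(\ve^{-10})$.
\end{proof}

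The size of the registers is optimal up to the logarithm. Indeed, by
Proposition~\ref{prop:obstructions}(i), the relation \eqref{eq:qubits} can hold
for all $n$ only if $k$ is at least of order $1/\ve$.

The standard argument of \cite{DHLST04} turns Theorem~\ref{th:qubits} into a
locking scheme in which one key is reused for all the registers.

\begin{corollary}\label{cor:locking}
In the setting of Theorem~\ref{th:qubits}, let a uniformly distributed message $A$
of $kn$ bits be encoded in the state $(U_i^\dag)^{\otimes n}\ket A$, where the key
$i$ is uniform in $\{1,\ldots,L\}$ and independent of $A$. Then the outcome $Y$ of
any measurement made without the key, even jointly on all the registers, has
mutual information at most $\ve kn$ bits with $A$.
\end{corollary}

\begin{proof}
Refining the measurement does not decrease the mutual information, so we may assume
that its elements are $c_y\ket{\psi_y}\bra{\psi_y}$ with unit vectors $\psi_y$.
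For every key the average encoded state is maximally mixed, so $Y$ is independent
of $i$. Given $Y=y$ and $i$, the message equals $\mathbf a$ with probability
$|\bra{\mathbf a}U_i^{\otimes n}\ket{\psi_y}|^2$. By \eqref{eq:qubits},
$H(A|Y)\ge H(A|Y,i)\ge(1-\ve)\ln N$.
\end{proof}

The key has $O(\ve^{-10})$ bits for a message of any length. For comparison, the
explicit scheme of \cite{FHS13} which encodes $m$ bits in $m$ qubits uses a key of
$O(\log(m/\ve)\log m)$ bits and circuits acting on the whole message. It satisfies
a stronger definition of locking than the one considered here.

In \cite{ALPZ16} uncertainty relations are deduced from bounds on the norms of
submatrices of the concatenated bases. The implication can also be read in the
opposite direction, and it gives a bound for numbers of columns far above
$\sqrt N$.

\begin{corollary}\label{cor:submatrices}
In the setting of Theorem~\ref{th:qubits}, let $0<\alpha<1$ and let the matrix $W$
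consist of at most $N^{1-\alpha}$ columns of each $(U_i^\dag)^{\otimes n}$. Then
\begin{equation}
\|W\|^2\le\frac L\alpha\Big(\ve+\frac{\ln2}{\ln N}\Big).
\end{equation}
\end{corollary}

\begin{proof}
For a unit vector $\psi$ we have $\|W^\dag\psi\|^2=\sum_iq_i$, where $q_i$ is the
probability that the $i$-th measurement gives one of the selected outcomes. The
entropy of this measurement is at most $\ln2+(1-\alpha q_i)\ln N$. We average over
$i$ and compare with \eqref{eq:qubits}.
\end{proof}

\section{Concluding remarks}\label{sec:concluding}

We have shown that nearly maximal uncertainty requires neither measurements which
entangle a large system nor fresh randomness for each of its parts. One complex
basis, drawn from a fixed finite list and used for all the particles, is enough
when the particles have large dimension. With real or symplectic bases half of the
entropy is lost.

The additive constant in \eqref{eq:sandwich} remains to be found. We conjecture
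that products of totally antisymmetric states are optimal, that is,
\begin{equation}
R(\lambda_d)=\frac1d\ln d!.
\end{equation}
For $d=2$ this follows from Proposition~\ref{prop:obstructions}. The optimal
exponent in Theorem~\ref{th:transport}, which lies between $1/4$ and $1/2$, is also
unknown to us.

A second question concerns the number of bases. Our argument differentiates along
the group, and so it needs lists in which neighbouring bases are close. It says
nothing about a few bases in general position. We do not know whether three bases
can have rate above $\frac12\ln d$, or whether $L$ independent Haar distributed
bases have rate $(1-\frac1L-o(1))\ln d$ as $d\to\infty$. A positive answer to the
last question would show that the leading term found in \cite{ALPZ16} is stable
under tensor powers.

\appendix

\section{Proofs of the estimates for invariant states}\label{app:invariant}

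\subsection{Notation}

Throughout this appendix the indices $a,a'$ run through $I_+$ and the index $b$
through $I_-$. For a function $g$ on $\{-1,1\}^n$ the operator $g(\mathbf Z)$ is
defined by the functional calculus, so that $\tr[\rho\,g(\mathbf Z)]=\E g(X)$. If
$g$ does not depend on $x_j$, then $g(\mathbf Z)$ acts trivially on particle $j$.
Partial derivatives of functions on $\R^n$ are denoted by $\partial_j$.

\subsection{Proof of Lemma \ref{lem:identity}}

Differentiating the relation $[\rho,U^{\otimes n}]=0$ at the identity shows that
$\rho$ commutes with $\sum_lA^{(l)}$ for every Hermitian $A$, and by linearity for
every $A$. Therefore
\begin{equation}\label{eq:commutator}
\tr\Big(\rho\,\Big[\sum_lE_{ab}^{(l)},\,E_{ba}^{(j)}g(\mathbf Z)\Big]\Big)=0.
\end{equation}
The term $l=j$ of the commutator equals $(E_{aa}-E_{bb})^{(j)}g(\mathbf Z)$. For
$l\ne j$ write $g=g_0+x_lD_lg$, where $g_0$ and $D_lg$ depend neither on $x_j$ nor
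on $x_l$. Since $[E_{ab},Z]=-2E_{ab}$, the corresponding term equals
$-2E_{ba}^{(j)}E_{ab}^{(l)}(D_lg)(\mathbf Z)$. We now sum \eqref{eq:commutator}
over $a$ and $b$ and use
\begin{equation}
\sum_{a,b}(E_{aa}-E_{bb})=d_-P_+-d_+P_-=\frac d2\,(Z-\mu).
\end{equation}
The result is \eqref{eq:identity}. \qed

\subsection{Proof of Lemma \ref{lem:exchange}}

Put $S_j=\sum_{l\ne j}M_{jl}T_{jl}$ and let $\psi$ be a unit vector. As
$\|\sum_jS_j\psi\|^2\le r\sum_j\|S_j\psi\|^2$, it is enough to prove that
\begin{equation}\label{eq:rows}
\sum_j\|S_j\psi\|^2\le rd\,\|M\|^2.
\end{equation}

For $l,l'\ne j$ we have
\begin{equation}
T_{jl'}^\dag T_{jl}=\sum_{a,a',b}E_{ba'}^{(l')}E_{a'a}^{(j)}E_{ab}^{(l)}.
\end{equation}
We compare this operator with the one in which the outer factors are interchanged,
\begin{equation}
C_{jll'}=\sum_{a,a',b}E_{ab}^{(l)}E_{a'a}^{(j)}E_{ba'}^{(l')}.
\end{equation}
If $l\ne l'$, the three factors act on different particles and the two operators
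coincide. If $l=l'$, then
\begin{equation}
T_{jl}^\dag T_{jl}=P_+^{(j)}P_-^{(l)},\qquad C_{jll}=d_-F_{jl},\qquad
F_{jl}=\sum_{a,a'}E_{aa'}^{(l)}E_{a'a}^{(j)}.
\end{equation}
The operator $F_{jl}$ exchanges the two particles on the range of
$P_+^{(j)}P_+^{(l)}$ and vanishes on its orthogonal complement. Consequently
$\|P_+^{(j)}P_-^{(l)}-d_-F_{jl}\|\le d_-$.

Let $\psi_{jab}=\sum_lM_{jl}E_{ba}^{(l)}\psi$. Since $M$ is real and $M_{jj}=0$,
the comparison gives
\begin{equation}\label{eq:split}
\|S_j\psi\|^2=\sum_{l\ne j}M_{jl}^2\bra\psi P_+^{(j)}P_-^{(l)}-d_-F_{jl}\ket\psi
+\sum_b\sum_{a,a'}\bra{\psi_{jab}}E_{a'a}^{(j)}\ket{\psi_{ja'b}}.
\end{equation}
After summation over $j$, the first terms contribute at most
$d_-\sum_{j,l}M_{jl}^2\le rd_-\|M\|^2$.

For fixed $j$ and $b$, the sum over $a,a'$ in \eqref{eq:split} is the quadratic
form of the operator $\sum_{a,a'}E_{aa'}\otimes E_{a'a}^{(j)}$ at the vector
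$\sum_a\ket a\otimes\psi_{jab}$. This operator is again an exchange operator
restricted to a subspace, so it has norm one. The second terms therefore
contribute at most
\begin{equation}
\sum_{a,b}\sum_j\|\psi_{jab}\|^2\le\|M\|^2\sum_{a,b}\sum_l\|E_{ba}^{(l)}\psi\|^2
=d_-\|M\|^2\sum_l\|P_+^{(l)}\psi\|^2\le rd_-\|M\|^2.
\end{equation}
In the first inequality we used $\|M\otimes\mathrm{Id}\|=\|M\|$. Since
$2d_-\le d$, we obtain \eqref{eq:rows}. \qed

\subsection{Proof of Theorem \ref{th:transport}}

Lemma~\ref{lem:exchange} calls for test functions whose second derivatives are
bounded in the operator norm. Transportation distances have been compared with
distances defined by such functions before, see for example \cite{Ri09}. The
extension lemma we need is essentially a special case of a theorem of Wells
\cite{We73}. We include a proof by the regularization of Lasry and Lions
\cite{LL86}. Note that the Hamming distance between $x,x'\in\{-1,1\}^n$ equals
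$\frac14\|x-x'\|^2$.

\begin{lemma}\label{lem:extension}
Let $\varphi\colon\{-1,1\}^n\to\R$ satisfy
$|\varphi(x)-\varphi(x')|\le\frac14\|x-x'\|^2$, and let $\tau>0$. There is a smooth
function $K\colon\R^n\to\R$ such that for all $y\in\R^n$ and $x\in\{-1,1\}^n$,
\begin{equation}\label{eq:extension}
\|\nabla^2K(y)\|\le1,\qquad |K(y)-\varphi(x)|\le\tfrac12\|y-x\|^2+\tau.
\end{equation}
\end{lemma}

\begin{proof}
Define
\begin{equation}
\Phi(z)=\min_{x\in\{-1,1\}^n}\Big(\varphi(x)+\tfrac14\|z-x\|^2\Big),\qquad
K_0(y)=\sup_{z\in\R^n}\Big(\Phi(z)-\tfrac12\|y-z\|^2\Big).
\end{equation}
By the assumption, $\Phi=\varphi$ on $\{-1,1\}^n$. The choice $z=x$ gives
$K_0(y)\ge\varphi(x)-\frac12\|y-x\|^2$, and the inequality
$\|z-x\|^2\le2\|z-y\|^2+2\|y-x\|^2$ gives
$K_0(y)\le\varphi(x)+\frac12\|y-x\|^2$.

The function $K_0(y)+\frac12\|y\|^2$ is a supremum of affine functions, so it is
convex. On the other hand,
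\begin{equation}
K_0(y)-\tfrac12\|y\|^2
=\sup_z\Big(\Phi(z)-\tfrac14\|z\|^2-\big\|y-\tfrac z2\big\|^2\Big).
\end{equation}
Here $\Phi(z)-\frac14\|z\|^2$ is a minimum of affine functions. The expression
under the supremum is thus jointly concave in $(y,z)$, and so
$K_0(y)-\frac12\|y\|^2$ is concave.

Finally put $K(y)=\E K_0(y+\xi)$, where $\xi$ is a centered random vector with a
smooth compactly supported density and $\E\|\xi\|^2\le2\tau$. Then $K$ is smooth,
$K+\frac12\|\cdot\|^2$ is convex and $K-\frac12\|\cdot\|^2$ is concave. Both
inequalities in \eqref{eq:extension} follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:transport}]
We may assume that $d>16$, since otherwise the right hand side of
\eqref{eq:transport} exceeds $n$. By the Kantorovich--Rubinstein duality
\cite{Vi09}, the least expected Hamming distance over all couplings of $X$ and
$X'$ is the supremum of $|\E\varphi(X)-\E\varphi(X')|$ over the functions $\varphi$
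of Lemma~\ref{lem:extension}. Fix such a $\varphi$, a number $\tau>0$ and the
corresponding $K$. Put $\eta=2d^{-1/4}<1$.

\medskip
\emph{Step 1: a multi-affine test function.}
Let $J$ be a random subset of $\{1,\ldots,n\}$ which contains each index
independently with probability $\eta$. For $t\in[-1,1]^n$ define a random vector
$Y^t$ whose coordinates are independent given $J$, as follows. If $j\in J$, then
$Y_j^t$ is uniform on $[-1,1]$. If $j\notin J$, then $Y^t_j$ is a sign with mean
$t_j$. Put
\begin{equation}
f(t)=\E K(Y^t).
\end{equation}
This function is affine in each variable. For $x\in\{-1,1\}^n$ we have
$\E\|Y^x-x\|^2=\frac43\eta n$, so by \eqref{eq:extension},
\begin{equation}\label{eq:approx}
|f(x)-\varphi(x)|\le\tfrac23\eta n+\tau.
\end{equation}

The coordinates of $Y^t$ are independent, and for a smooth function $u$ of one
variable,
\begin{equation}
\frac{\partial}{\partial t_j}\E u(Y^t_j)=(1-\eta)\,\frac{u(1)-u(-1)}2
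=(1-\eta)\,\E\big[u'(Y_j^t)\,\big|\,j\in J\big].
\end{equation}
Applying this in two different coordinates $j$ and $l$, we get
\begin{equation}\label{eq:hessian}
\partial_j\partial_lf(t)=\frac{(1-\eta)^2}{\eta^2}\,
\E\big[\mathbf 1_{\{j,l\in J\}}M^J_{jl}(t)\big],\qquad
M^J_{jl}(t)=\E\big[\partial_j\partial_lK(Y^t)\,\big|\,J\big].
\end{equation}
Set $M^J_{jj}(t)=0$. The matrix $M^J(t)=(M^J_{jl}(t))_{j,l\in J}$ has two
properties. First, it is obtained by deleting the diagonal of a matrix of norm at
most one, so $\|M^J(t)\|\le2$. Second, it depends only on the coordinates $t_i$
with $i\notin J$.

\medskip
\emph{Step 2: interpolation.}
For $s\in[0,1]$ and $x\in\{-1,1\}^n$ let $x^s\in[-1,1]^n$ have the coordinates
$\mu+s(x_j-\mu)$, and define $\mathbf Z^s$ in the same way. Since $f$ is affine in
each variable, $\E f(X')=f(\mu,\ldots,\mu)$. Hence
\begin{equation}
\E f(X)-\E f(X')=\int_0^1\sum_j\E\,(X_j-\mu)\,(\partial_jf)(X^s)\,ds.
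\end{equation}
The function $g(x)=(\partial_jf)(x^s)$ does not depend on $x_j$, and
$D_lg(x)=s\,(\partial_j\partial_lf)(x^s)$. By Lemma~\ref{lem:identity},
\begin{equation}\label{eq:interpolation}
\E f(X)-\E f(X')=\frac4d\int_0^1s\,\tr(\rho W_s)\,ds,\qquad
W_s=\sum_{j\ne l}T_{jl}\,(\partial_j\partial_lf)(\mathbf Z^s).
\end{equation}

\medskip
\emph{Step 3: the norm of $W_s$.}
By \eqref{eq:hessian},
\begin{equation}
W_s=\frac{(1-\eta)^2}{\eta^2}\,\E\,W_s^J,\qquad
W_s^J=\sum_{j,l\in J,\ j\ne l}T_{jl}\,M^J_{jl}(\mathbf Z^s),
\end{equation}
where the expectation is over $J$. For fixed $J$ the operators $T_{jl}$ in this
sum act on the particles in $J$, while the coefficients are functions of the
commuting observables $Z^{(i)}$ with $i\notin J$. Thus $W^J_s$ preserves each joint
eigenspace of these observables, and on each of them the coefficients form a real
matrix with zero diagonal and norm at most two. Lemma~\ref{lem:exchange} yields
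$\|W_s^J\|\le2|J|\sqrt d$. As $\E|J|=\eta n$, it follows that
\begin{equation}\label{eq:W}
\|W_s\|\le\frac{2n\sqrt d}{\eta}.
\end{equation}

Combining \eqref{eq:approx}, \eqref{eq:interpolation} and \eqref{eq:W}, we arrive
at
\begin{equation}
|\E\varphi(X)-\E\varphi(X')|\le\frac43\eta n+\frac{4n}{\eta\sqrt d}+2\tau
=\frac{14}3\,nd^{-1/4}+2\tau.
\end{equation}
Letting $\tau\to0$ completes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop:binary}}\label{app:binary}

By concavity of the entropy we may assume that $\rho=\ket\psi\bra\psi$. Let $U$ be
Haar distributed, and let $X$ be the outcome of measuring $\mathbf Z$ in the state
$U^{\otimes n}\psi$. The left hand side of \eqref{eq:binary} is $H(X|U)$. The
unconditional distribution of $X$ is that of the measurement in the invariant
state
\begin{equation}
\bar\rho=\int U^{\otimes n}\ket\psi\bra\psi(U^\dag)^{\otimes n}\,dU.
\end{equation}
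Take the coupling of Theorem~\ref{th:transport}. By subadditivity of the entropy
and concavity of $h$,
\begin{equation}\label{eq:fano}
n\,h(d_+/d)=H(X')\le H(X)+\sum_jh\big(\p(X_j\ne X_j')\big)\le H(X)+n\beta(d).
\end{equation}

The vector $U^{\otimes n}\psi$ is a homogeneous polynomial of degree $n$ in the
$d^2$ entries of $U$, with vector coefficients. There are at most $(n+1)^{d^2}$
monomials, so the rank of $\bar\rho$ is at most $(n+1)^{d^2}$. By the Holevo bound
\cite{Ho73}, the mutual information $H(X)-H(X|U)$ does not exceed the von Neumann
entropy of $\bar\rho$, which is at most $d^2\ln(n+1)$. Together with
\eqref{eq:fano} this gives
\begin{equation}
\int H^Z_\rho(U)\,dU\ge n\big(h(d_+/d)-\beta(d)\big)-d^2\ln(n+1).
\end{equation}

To remove the last term, apply this inequality to the pure state $\rho^{\otimes m}$
of $mn$ particles. Since $H^Z_{\rho^{\otimes m}}(U)=mH^Z_\rho(U)$, division by $m$
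gives the same inequality with the error $d^2\ln(mn+1)/m$. We let $m\to\infty$.
\qed

\section{Proofs of Lemmas \ref{lem:continuity} and \ref{lem:grid}}\label{app:grid}

\begin{proof}[Proof of Lemma \ref{lem:continuity}]
We change one particle at a time, as in the theory of the quantum Wasserstein
distance \cite{DMTL21}. For $j=0,\ldots,n$ let $p^j$ be the distribution of the
outcomes when $V$ is applied to the first $j$ particles and $U$ to the others. The
unitary operators defining $p^{j-1}$ and $p^j$ are at distance $\delta$, so these
distributions are at total variation distance at most $\delta$. They also have the
same marginal on the particles other than $j$.

Draw the outcomes of those particles from the common marginal, and couple the two
conditional distributions of the $j$-th outcome optimally. We obtain strings $A$
and $A'$ with distributions $p^{j-1}$ and $p^j$ which agree outside position $j$
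and differ with probability at most $\delta$. If each particle has $m$ possible
outcomes, Fano's inequality gives
\begin{equation}
|H(A)-H(A')|\le\max\{H(A|A'),H(A'|A)\}\le h_*(\delta)+\delta\ln(m-1).
\end{equation}
We sum over $j$, taking $m=d$ for the complete measurement and $m=2$ for the
measurement of $\mathbf Z$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:grid}]
Let the $d^2$ parameters in \eqref{eq:hurwitz} be independent and uniform on
$[0,1]$. Then $\sin^2\theta_{m,a}$ has the distribution $\mathrm{Beta}(m-a,1)$. The
squared moduli of the entries of the first column of $Q_m$ are
\begin{equation}
\cos^2\theta_{m,1},\quad \sin^2\theta_{m,1}\cos^2\theta_{m,2},\quad\ldots,\quad
\sin^2\theta_{m,1}\cdots\sin^2\theta_{m,m-1}.
\end{equation}
This is the stick-breaking representation of the uniform distribution on the
simplex. The phases are independent and uniform, so the column is uniform on the
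unit sphere of $\C^m$. If $V\in U(m-1)$ is Haar distributed and independent of
$Q_m$, then $Q_m(\mathrm{Id}_1\oplus V)$ has a uniform first column and, given that
column, a uniform completion. It is therefore Haar distributed. By induction, so is
the matrix $U$ in \eqref{eq:hurwitz}.

Let $U'$ be obtained by rounding each parameter up to a multiple of $d^{-3}$. It is
a uniformly chosen element of $\G_d$. The matrix $U$ is a product of $d^2$ unitary
factors, each of which is a rotation or a single phase. The angle of each factor is
a monotone function of one parameter with values in $[0,2\pi]$. Rounding changes
this angle by at most $2\pi d^{-3}$ on average, and the change of the factor in the
operator norm does not exceed the change of the angle. Hence
$\E\|U-U'\|\le d^2\cdot2\pi d^{-3}$.
\end{proof}

\section{Proof of Proposition \ref{prop:obstructions}}\label{app:obstructions}

(i) The totally antisymmetric state of $d$ particles is multiplied by $\det U$
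under $U^{\otimes d}$. For every $U$ its outcome is a uniformly distributed
permutation of $1,\ldots,d$, so $B_d(\nu)\le\ln d!$.

(ii) Let $\Omega$ be the identity matrix in the orthogonal case. In the symplectic
case, and for $d=2$, let
$\Omega=\left(\begin{smallmatrix}0&\mathrm{Id}\\-\mathrm{Id}&0\end{smallmatrix}\right)$.
For all the matrices $U$ under consideration, $U\Omega U^T$ equals $\Omega$ up to a
phase. So $U\otimes U$ preserves the state
$d^{-1/2}\sum_{a,b=1}^d\Omega_{ab}\ket{a}\ket{b}$, which has $d$ equally likely
outcomes. Hence $B_2(\nu)\le\ln d$.

(iii) The state $d^{-1/2}\sum_{a=1}^d\ket a\ket a$ is preserved by every
$U\otimes\overline U$ and has $d$ equally likely outcomes.

(iv) If $U$ is Haar distributed on a group containing $F$, then so is $FU$.
Averaging \eqref{eq:MU} shows that the rate is at least $-\ln\max_{a,b}|F_{ab}|$.
For $U(d)$ we take the Fourier matrix $F_d$, whose entries have modulus $d^{-1/2}$.
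For $O(d)$ we take the Hartley matrix, with entries
$d^{-1/2}(\cos\frac{2\pi ab}d+\sin\frac{2\pi ab}d)$, and for $USp(d)$ the matrix
$F_{d/2}\oplus\overline{F_{d/2}}$. In both cases the entries have modulus at most
$\sqrt{2/d}$. \qed

\end{document}
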